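Claude

*Autonomous unpublished manuscript*

UDC 519.217

CYBERNETICS AND CONTROL THEORY

# SPURIOUS EIGENVALUES OF THE FIXED-POINT APPROXIMATION OF LINEAR LEARNING MODELS

**Abstract.** Usachev approximated the Bush–Mosteller learner by a finite Markov chain on the fixed points of $k$-fold superpositions of the learning maps. We study the eigenvalues of this chain in a stationary environment, assuming that the chain of order 1 is irreducible. Let $\rho_j$ be the exponential rate of the $j$-th moment of the product of the learning rates. Outside the circle $|z|=\rho_1$ the eigenvalues converge to those of the learner. Suppose also that the chain of order 1 has a nonzero eigenvalue other than 1. Then, for equal rates and for almost every choice of unequal rates, a number of order $k^j$ of eigenvalues gathers at the circle $|z|=\rho_j$, for every $j\ge1$.

In each trial of a learning experiment the subject is shown a stimulus $C_\alpha$, gives a reaction $R_\beta$, and receives a reinforcement $S_\gamma$. This triple is an event $\omega$ from a finite set $\Omega$. The behavior of the subject is the matrix $x=\|x_{\alpha\beta}\|$ of conditional probabilities of the reactions. We consider the Bush–Mosteller model $(^{2,3})$, briefly MBM, under three assumptions.

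a) The environment is stationary, so that the probability $p_\omega(x)=p(C_\alpha)\,x_{\alpha\beta}\,p(S_\gamma/C_\alpha R_\beta)$ of an event is an affine function of $x$.

b) The event $\omega$ replaces $x$ by
$$\psi_\omega(x)=a_\omega x+(1-a_\omega)x_\omega,\qquad 0<a_\omega<1 .$$
The numbers $a_\omega$ are the rates. The convex hull $X$ of the taught behaviors $x_\omega$ has dimension $d\ge1$, and the subject starts in $X$.

c) The stochastic matrix $Q=\|Q_{\omega\omega'}\|=\|p_{\omega'}(x_\omega)\|$ is irreducible.

For a word $w=(w_1,\dots,w_k)\in\Omega^k$, written with the latest event first, put $\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_k}$ and $a_w=a_{w_1}\cdots a_{w_k}$. Let $x_w$ be the fixed point of $\psi_w$. The approximation of order $k$ introduced in $(^1)$, briefly ABM$k$, remembers the word $w$ and behaves as $x_w$. Its transition matrix is given by
$$P_kf(w)=\sum_\omega p_\omega(x_w)\,f(\omega,w_1,\dots,w_{k-1}).$$
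In particular, $P_1=Q$.

Theorem 4 of $(^1)$ states that in the ergodic case the limiting distribution of the ABM$k$ converges to that of the MBM. We ask whether the ABM$k$ also imitates the way in which the learner approaches this distribution. That is, what happens to the $|\Omega|^k$ eigenvalues of $P_k$ as $k\to\infty$?

Related work on finite approximations of transfer operators concerns mainly the invariant measure and the eigenvalues outside an essential spectral radius $(^{4,5})$. Spurious eigenvalues have been exhibited in examples $(^6)$, studied numerically $(^7)$, and detected by residual tests $(^8)$. The work closest to our question is $(^9)$. There, analogues of the numbers $\rho_j$ below occur as single eigenvalues of piecewise linear approximations acting on piecewise polynomials, and computations indicate that these approximations miss the true mixing rate. The spectrum of a different chain on words is found explicitly in $(^{10})$. We know of no earlier result that locates and counts the inner eigenvalues of the approximating stochastic matrices themselves.

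Choose affine coordinates with origin in $X$ and with $\max a_\omega+2\max|x_\omega|<1$, where $|\cdot|$ is the maximum norm. Let $H$ be the Hardy space of the unit polydisc in $\mathbb C^d$; the monomials form an orthonormal basis of $H$. The operators
$$L_jf(x)=\sum_\omega p_\omega(x)\,a_\omega^{\,j}\,f(\psi_\omega x),\qquad j=0,1,2,\dots,$$
are compact on $H$, and $L_0$ is the transition operator of the MBM.\* If $\omega_1,\omega_2,\dots$ are the events experienced by the MBM, put
$$\rho_j=\lim_{t\to\infty}\big(\mathbf E\,(a_{\omega_1}\cdots a_{\omega_t})^j\big)^{1/t}.$$
By Lemma 1 below, the limit exists, does not depend on the initial behavior, and satisfies $1=\rho_0>\rho_1>\rho_2>\dots\to0$. If all rates equal $a$, then $\rho_j=a^j$.

Eigenvalues are always counted with algebraic multiplicity. Denote by $\lambda_1,\lambda_2,\dots$ the eigenvalues of $P_k$ in order of decreasing modulus; by $N_k(r)$ the number of those with $|\lambda_i|>r$; and by $\Lambda$ the modulus of the second eigenvalue of $L_0$.

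**Theorem 1.** *Under assumptions a)–c), for all values of the rates:*

1) *If $r>\rho_1$ and $L_0$ has no eigenvalue of modulus $r$, then the eigenvalues of $P_k$ in $|z|>r$ converge, with multiplicities, to those of $L_0$.*

2) *If $r>\rho_{j+1}$, then $N_k(r)=O(k^j)$.*

3) *If $\Lambda\ne\rho_1$, then $|\lambda_2|\to\max(\Lambda,\rho_1)$.*

Part 1) is of a familiar kind. Part 3) shows that the approximation can relax more slowly than the learner, however large $k$ is. For example, let there be two reactions, the first having probability $x$. Let the first reaction take $x$ to $x/2$ and the second take it to $(1+x)/2$. Then $L_0$ is triangular on the monomials $x^m$, with diagonal entries $(1-m)2^{-m}$. Thus $\Lambda=1/4$, whereas $|\lambda_2|\to1/2$.

Let $\nu+1$ be the number of nonzero eigenvalues of $Q$. Always $\nu\le d$, with equality exactly when the mean taught behavior $x\mapsto\sum p_\omega(x)x_\omega$ is one-to-one on $X$.\*\* With equal rates the ABM$k$ is a mixture transition distribution chain in the sense of $(^{11})$, and its whole spectrum can be described.

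**Theorem 2.** *Suppose that a)–c) hold and all rates equal $a$. Then $P_k$ has exactly $(1+\nu)^k$ nonzero eigenvalues. If $\nu\ge1$, they fall into groups $\Sigma_0,\dots,\Sigma_k$, where $\Sigma_j$ has $M_j=\nu^j\binom kj$ members and*
$$\max_{\Sigma_j}|\lambda|\le Cka^j,\qquad \frac1{M_j}\sum_{\Sigma_j}\log\frac{|\lambda|}{a^j}=\frac jk\log\gamma_k. \tag{1}$$
*Here $C$ does not depend on $j$ or $k$, and $\gamma_k$ has a positive finite limit. For a uniformly chosen nonzero eigenvalue, $\log|\lambda|/\log a$ is asymptotically normal with mean $k\nu/(1+\nu)$ and variance $k\nu/(1+\nu)^2$.*

The proof of Theorem 2 rests on a chain of invariant subspaces that is not available for unequal rates. The concentration on circles nevertheless persists. Let $n_j(k)$ be the number of eigenvalues of $P_k$ in the ring
$$\big|\log(|z|/\rho_j)\big|\le k^{-1/2}.$$

**Theorem 3.** *Suppose that a)–c) hold and $\nu\ge1$. Let $I$ be a closed segment in the cube $(0,1)^\Omega$ of rates that contains a point with equal coordinates. There is a subset of $I$ of Hausdorff dimension zero, containing no point with equal coordinates, outside which, for every $j\ge1$,*
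$$\frac{\nu^j}{j!}\le\liminf_{k\to\infty}\frac{n_j(k)}{k^j}\le\limsup_{k\to\infty}\frac{n_j(k)}{k^j}\le\frac{(d+1)^j}{j!}, \tag{2}$$
$$N_k(r)\asymp k^j\qquad\text{for }\rho_{j+1}<r<\rho_j. \tag{3}$$
*In particular, (2) and (3) hold for Lebesgue almost all rates.*

The compact operator $L_0$ has only finitely many eigenvalues outside any circle, so all but boundedly many of the eigenvalues in each ring are spurious. For the rates covered by Theorem 3, the exponent in (3) jumps by one exactly at the numbers $\rho_j$.

In two cases we can find the constant in (2). By the *truncated chain* we mean the more usual approximation in which $x_w$ is replaced by $\psi_w(x^0)$, for a fixed $x^0\in X$.

**Theorem 4.** *Suppose that a)–c) hold and $\nu=d$. Consider either the ABM$k$ with equal rates, or the truncated chain with rates in a segment $I$ as in Theorem 3, outside an exceptional set of the kind described there. Then, for every $j\ge1$,*
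$$n_j(k)\sim(dk)^j/j!,$$
*and the arguments of these $n_j(k)$ eigenvalues are asymptotically uniformly distributed.*

Theorem 2 shows that the condition $\nu\ge1$ cannot simply be dropped from Theorem 3. We have not determined whether the exceptional sets are empty, nor the exact constant in (2) for the ABM$k$ with unequal rates.

Two ideas in the proofs come from elsewhere. Concentric spectral bands indexed by the degree of a Taylor expansion occur, for quite different operators, in $(^{12})$. Subharmonicity was used in $(^{13,14})$ to carry a lower bound on the number of resonances from a solvable example to typical parameters.

Below, $C$ and $c$ denote positive constants independent of $k$. Let $K\subset X$ be the nonempty compact set satisfying $K=\bigcup_\omega\psi_\omega K$. It contains every $x_\omega$.

**Lemma 1.** *A function in $H$ that vanishes on $K$ is zero. The number $\rho_j$ is a simple eigenvalue of $L_j$, all other eigenvalues have smaller modulus, and $0<\rho_{j+1}\le\rho_j\max a_\omega$.*

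**Proof.** Suppose that $f\ne0$ vanishes on $K$. Then some derivative $g$ of $f$, possibly $f$ itself, vanishes on $K$ and has $dg(y)\ne0$ at some $y\in K$. Choose longer and longer words $w$ with $y\in\psi_wK$. Then
$$0=a_w^{-1}\big(g(\psi_wx_\omega)-g(\psi_wx_{\omega'})\big)\to dg(y)(x_\omega-x_{\omega'}).$$
The differences $x_\omega-x_{\omega'}$ span $\mathbb C^d$, which is a contradiction.

Call a nonempty closed set $F\subset X$ absorbing if $x\in F$ and $p_\omega(x)>0$ imply $\psi_\omega x\in F$. We have
$$p_{\omega'}(\psi_\omega x)=a_\omega p_{\omega'}(x)+(1-a_\omega)Q_{\omega\omega'}.$$
Hence an event that is possible stays possible, and by c) the set $F$ contains a point $y$ at which all events are possible. Then $F$ contains every $\psi_wy$, and so $F\supset K$.

The expectation in the definition of $\rho_j$ is $L_j^t1(x)\ge\min a_\omega^{jt}$, so the spectral radius $\rho$ of $L_j$ is positive. Apply the Krein–Rutman theorem to the cone of functions nonnegative on $X$. It gives $h\ne0$ in this cone with $L_jh=\rho h$. If $h$ had zeros in $X$, they would form an absorbing set, and $h$ would vanish on $K$. Thus $h>0$ on $X$.

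It follows that $L_j^t1\asymp\rho^t$ on $X$, so $\rho=\rho_j$, and the stated inequality for $\rho_{j+1}$ follows. It also follows that $\rho^{-t}L_j^t$ is bounded in the uniform norm on $X$, which excludes Jordan blocks on $|z|=\rho$.

Finally, let $L_jf=\rho e^{i\varphi}f$ with $f\neq0$. The set on which $|f/h|$ attains its maximum over $X$ is absorbing, and on it every possible transition multiplies $f/h$ by $e^{i\varphi}$. Take $y$ in this set as above. Since $\psi_\omega^ty$ converges, $e^{i\varphi}=1$. Then $f/h$ is constant on $K$, so $f$ is a multiple of $h$. ∎

We shall also use complex rates close to real ones. The formulas for $P_k$ and $L_j$ remain meaningful, with $x_w=\psi_w(0)/(1-a_w)$, and the simple eigenvalue $\rho_j$ continues holomorphically. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and put $D=d+1$.

**Lemma 2.** *Fix $j\ge1$ and a real vector of rates. There are a complex neighborhood of this vector and a number $0<r_0<\inf|\rho_j|$, the infimum being over the neighborhood, such that the following holds there uniformly for all large $k$.*

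*The nonzero eigenvalues of $P_k$ are contained, with multiplicities, among those of a compact operator $T$ on a Hilbert space. There are an operator $T_0$ and mutually orthogonal subspaces $Y,Z$ such that $T_0$ maps $Y$ into itself nilpotently,*
$$\|T-T_0\|\le C/k,\qquad \dim Z\le Ck^{j-1},\qquad \dim Y=\binom{Dk+j-1}{j},$$
$$T_0^*T_0\le\Big(1+\frac{C\log k}{k}\Big)\Big(C\,\Pi_Z+|\rho_j|^2\,\Pi_Y+r_0^2\,(1-\Pi_Y-\Pi_Z)\Big). \tag{4}$$

**Proof.** We attach a group of complex variables to each remembered event. They are scaled so that the entry of an event into the memory and its exit are both small perturbations.

Take the neighborhood so small that $|a_\omega|\le\bar a$, where $\bar a+2\max|x_\omega|<1$. Put
$$\delta=1/k,\qquad\theta=k^{2/(k-1)},\qquad e_\omega=\big((1-a_\omega)x_\omega,\ a_\omega\big)\in\mathbb C^D.$$
Let $\mathcal H$ be the Hardy space of the unit polydisc in the variables $u\in\mathbb C^d$ and $\zeta_i=(\zeta_i',\zeta_i'')\in\mathbb C^d\times\mathbb C$, $1\le i\le k$. Define
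$$Tf(u,\zeta)=\sum_\omega p_\omega\Big(\frac{u}{1-\delta\zeta_k''}\Big)\,f\big(\psi_\omega(u-\delta\zeta_k'),\ \delta e_\omega,\ \theta a_\omega\zeta_1,\dots,\theta a_\omega\zeta_{k-1}\big). \tag{5}$$
For large $k$ the arguments of $f$ stay in a compact part of the polydisc, so $T$ is compact.

To a word $w$ assign the point $z(w)$ of the polydisc with coordinates
$$u=\psi_w(0),\qquad \zeta_i=\delta\theta^{i-1}a_{w_1}\cdots a_{w_{i-1}}e_{w_i}.$$
Since $\delta^2\theta^{k-1}=1$, at this point $\delta\zeta_k''=a_w$, and $u-\delta\zeta_k'=\psi_{w_1}\circ\dots\circ\psi_{w_{k-1}}(0)$. Hence the $\omega$-th term of (5) is $p_\omega(x_w)f(z(\omega,w_1,\dots,w_{k-1}))$. The evaluation map $\pi f(w)=f(z(w))$ therefore satisfies $\pi T=P_k\pi$.

The range of $\pi$ consists of all functions of $z(w)$. The probabilities of the next $k$ events depend only on $z(w)$, so this range contains that of $P_k^k$. It therefore contains every root space of $P_k$ with nonzero eigenvalue. Since $\pi$ intertwines the Riesz projections, each such root space is the image of the corresponding root space of $T$. This proves the inclusion of eigenvalues.

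Define $T_0$ by putting $\delta=0$ in (5) and keeping $\theta$. Each term of (5) is a tensor product of two operators. The first takes functions of $(\zeta_2,\dots,\zeta_k)$ to functions of $(\zeta_1,\dots,\zeta_{k-1})$. It multiplies monomials of degree $n$ by $(\theta a_\omega)^n$ and has norm 1. The second takes functions of $(u,\zeta_1)$ to functions of $(u,\zeta_k)$. It involves a fixed number of variables and evaluates its argument in a fixed compact set. By the Cauchy estimates it changes by $O(\delta)$ in norm when $\delta$ is replaced by 0. Thus $\|T-T_0\|\le C/k$.

Let $F_n$ be the space of homogeneous polynomials of degree $n$ in the $Dk$ coordinates of $\zeta$. Then
$$\mathcal H=\bigoplus_{n\ge0}H\otimes F_n,\qquad T_0=\bigoplus_{n\ge0}\theta^nL_n\otimes\sigma_n, \tag{6}$$
where $\sigma_nF(\zeta)=F(0,\zeta_1,\dots,\zeta_{k-1})$. The operators $\sigma_n$ are contractions, nilpotent for $n\ge1$.

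It remains to adjust the norm. At the given real rates, choose $r_0<\rho_j$ larger than $\rho_{j+1}$ and than the moduli of the other eigenvalues of $L_j$. Since $\|L_n\|\le C\bar a^n$, there is $n_0\ge j$ such that $\theta^n\|L_n\|\le r_0$ for all $n>n_0$ and all large $k$.

Let $R_j$ be the Riesz projection of $L_j$ at $\rho_j$, and let $R_n=0$ for $n>j$. For $j\le n\le n_0$ the operator $A_n=L_n(1-R_n)$ has spectral radius less than $r_0$. So, for some $m$, the inequalities $\|A_n^m\|<r_0^m$ hold at the given rates, and hence in a neighborhood of them. In the $n$-th summand of (6), give $H$ the Hilbert norm
$$\|f\|_n^2=\|R_nf\|^2+\sum_{i=0}^{m-1}r_0^{-2i}\|A_n^i(1-R_n)f\|^2 .$$
In this norm $R_n$ is orthogonal and $A_n$ has norm at most $r_0$. The resulting norm on $\mathcal H$ is equivalent to the old one, uniformly in $k$ and in the rates.

Put $Y=R_jH\otimes F_j$ and $Z=\bigoplus_{n<j}Z_n\otimes F_n$, where $Z_n$ is spanned by the eigenvectors of $L_n^*L_n$ with eigenvalues greater than $r_0^2$. The dimensions of the $Z_n$ are locally bounded, because $L_n$ is compact and depends continuously on the rates. Now (4) follows from (6), since $\sigma_n^*\sigma_n\le1$ and $\theta^{2n_0}=1+O(k^{-1}\log k)$. ∎

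By Lemma 2 the singular values $s_1\ge s_2\ge\dots$ of $T$ are bounded. They are at most $|\rho_j|(1+Ck^{-1}\log k)$ for $i>\dim Z$, and at most $r_0+o(1)$ for $i>\dim Z+\dim Y$. Weyl's inequality $(^{16})$, Ch. II, states that the sum of $\log^+(|\lambda|/t)$ over the eigenvalues of a compact operator does not exceed $\sum\log^+(s_i/t)$. Hence, for any fixed $t_0>r_0$, uniformly in $t\ge t_0$ and in the complex neighborhood,
$$\sum_i\log^+\frac{|\lambda_i|}{t}\le\dim Y\cdot\log^+\frac{|\rho_j|}{t}+Ck^{j-1}\log k. \tag{7}$$
For fixed rates and fixed $t>|\rho_j|$, only the first $\dim Z$ singular values contribute, and the left side is $O(k^{j-1})$.

**Proof of Theorem 1.** For 2), apply the last remark with $j+1$ in place of $j$ and $\rho_{j+1}<t<r$. It gives $N_k(r)\log(r/t)=O(k^j)$.

For 1), use Lemma 2 with $j=1$. By (6), $T_0$ is the direct sum of $L_0$ and an operator of norm at most $\rho_1+o(1)$. So on any contour in $|z|>\rho_1$ that avoids the spectrum of $L_0$, the resolvent of $T_0$ is bounded uniformly in $k$. The corresponding Riesz projections of $T$ and $T_0$ then differ by $O(1/k)$. For contours enclosing a part of the spectrum in $|z|>r$, the range of the second projection is a fixed finite-dimensional subspace $V\subset H$.

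We must check that these eigenvalues of $T$ do occur in $P_k$. Evaluation at a point $(z_i)$ of the polydisc has norm $\prod(1-|z_i|^2)^{-1/2}$ in the Hardy norm. At the points $z(w)$ this is bounded uniformly in $w$ and $k$, so $\max_w|\pi f(w)|\le C\|f\|$. The sets $\{\psi_w(0):w\in\Omega^k\}$ converge to $K$, so by Lemma 1, $\max_w|\pi f(w)|\ge c\|f\|$ for $f\in V$ and large $k$. Therefore $\pi$ is injective on the range of the Riesz projection of $T$. This proves 1).

In 3), only the bound $\liminf|\lambda_2|\ge\rho_1$ in the case $\Lambda<\rho_1$ remains to be proved. For $w\in\Omega^n$ let $q(w)$ be the probability that the MBM, started at $x_w$, experiences $w_n,\dots,w_1$ in this order. Ruelle's trace formula $(^{15})$ reads
$$\operatorname{tr}L_i^n=\sum_{w\in\Omega^n}q(w)\,a_w^i\,(1-a_w)^{-d}.$$
Together with Lemma 1 it gives
$$\sum_{w\in\Omega^n}q(w)=\sum_{i=0}^d(-1)^i\binom di\operatorname{tr}L_i^n=1-(d+o(1))\rho_1^n.$$

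Closed paths of length $n$ of the ABM$k$ correspond to sequences of events of period $n$. Along such a path, each behavior lies within $O(\bar a^k)$ of the corresponding point of the periodic orbit of the MBM. Hence
$$\operatorname{tr}P_k^n=\sum_{w\in\Omega^n}q(w)+O(n|\Omega|^n\bar a^k).$$
Take $n=\lfloor\varepsilon k\rfloor$, with $\varepsilon>0$ so small that the error is $o(\rho_1^n)$. Then take $r>0$ so small that $|\Omega|^kr^n=o(\rho_1^n)$. We obtain
$$(d+o(1))\rho_1^n=\Big|\sum_{i\ge2}\lambda_i^n\Big|\le N_k(r)|\lambda_2|^n+o(\rho_1^n).$$
By 2), $N_k(r)$ grows at most polynomially, and taking $n$-th roots completes the proof. ∎

**Proof of Theorem 2.** With equal rates,
$$p_\omega(x_w)=\sum_{l=1}^kc_l\,Q_{w_l\omega},\qquad c_l=\frac{(1-a)a^{l-1}}{1-a^k}. \tag{8}$$
Let $V_j$ be the span of the functions of $w$ that depend on at most $j$ letters, and let $V_{-1}=0$. By (8), $P_kV_j\subset V_j$. With $E=\mathbb C^\Omega/\{\text{constants}\}$ we have
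$$V_j/V_{j-1}=\bigoplus_{J\subset\{1,\dots,k\},\ |J|=j}E^{\otimes J}.$$
On this quotient $P_k$ acts as follows. A tensor factor at a position $i>1$ moves to position $i-1$. A factor $g$ at position 1 is replaced by $Qg$ and placed at position $l$ with coefficient $c_l$, and one sums over $l$. Terms in which $l$ is already occupied lie in $V_{j-1}$ and disappear.

Write $E=E_*\oplus E_0$, where $Q$ is nilpotent on $E_0$ and its restriction $Q_*$ to $E_*$ is invertible. Then $\dim E_*=\nu$. The tensors having a factor in $E_0$ span an invariant subspace. On it $P_k$ is nilpotent, because $Q$ is applied to each factor at least once in every $k$ steps.

Let $B_j$ be the restriction of $P_k$ to $\bigoplus_JE_*^{\otimes J}$, a space of dimension $M_j$, and let $\Sigma_j$ be its spectrum. We have $\Sigma_0=\{1\}$, and if $\nu=0$ there is nothing more to prove. Let $\nu\ge1$ and $j\ge1$.

The operator $B_j$ maps the summands with $1\notin J$ bijectively onto those with $k\notin J$, by shifting. Modulo the latter, it maps each of the $\binom{k-1}{j-1}$ summands with $1\in J$ onto a different summand with $k\in J$. Up to the order of the factors, this map is $c_kQ_*\otimes1$. Consequently
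$$|\det B_j|=\big(c_k|\det Q_*|^{1/\nu}\big)^{jM_j/k}\ne0 .$$
This gives the number $\sum M_j=(1+\nu)^k$ of nonzero eigenvalues, and the equality in (1) with $\gamma_k=c_ka^{-k}|\det Q_*|^{1/\nu}$.

Now use the norm $\sum_Ja^{-\sum_{i\in J}i}\|f_J\|$, with Euclidean tensor norms on the summands. A shift multiplies this norm by $a^j$. A jump to position $l$ multiplies it by at most $a^j\|Q_*\|c_la^{-l}\le Ca^j$. Hence $\|B_j\|\le Cka^j$, which is the inequality in (1).

By (1), the mean of $\big|\log|\lambda|-j\log a\big|$ over $\Sigma_j$ is $O(\log k)$, uniformly in $j$. The index $j$ of a uniformly chosen nonzero eigenvalue is binomial with parameters $k$ and $\nu/(1+\nu)$. The normal limit follows. ∎

**Proof of Theorem 3.** Fix $j$. Take $t\in(r_0,\rho_j)$ in (7). Each eigenvalue in the ring contributes at least $\log(\rho_j/t)-k^{-1/2}$ to the left side, so $n_j(k)\le\dim Y+o(k^j)$. This is the upper bound in (2), and it holds for all rates.

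For the lower bound, parametrize $I$ affinely by a real variable $s$, with equal rates at $s=0$, and use one system of coordinates on $X$ for the whole segment. By compactness there is an open rectangle $G\supset I$ in the complex $s$-plane in which $\rho_j(s)$ is holomorphic and nonzero, and in which, by (7),
$$\sum_i\log^+|\lambda_i(s)/\rho_j(s)|\le C_1k^{j-1}\log k. \tag{9}$$
Put
$$v_k(s)=\sum_{i\le M_j}\log|\lambda_i(s)/\rho_j(s)|,\qquad M_j=\nu^j\binom kj.$$
The product $|\lambda_1\cdots\lambda_{M_j}|$ is the spectral radius of an exterior power of $P_k(s)$. By Vesentini's theorem $(^{17})$, §6.4, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Thus $v_k$ is subharmonic in $G$.

At a point with equal rates, the $M_j$ largest eigenvalues have a product at least as large in modulus as that of $\Sigma_j$. So (1) gives $v_k\ge-Ck^{j-1}$ there. Therefore the functions
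$$g_k=C_1-\frac{v_k}{k^{j-1}\log k}$$
are nonnegative and superharmonic in $G$, and $g_k(0)\le C$.

Let $\mu$ be a probability measure on $I$ that gives mass at most $C\varepsilon^\alpha$ to every interval of length $\varepsilon$, for some $\alpha>0$. We claim that
$$\int e^{cg_k}\,d\mu\le C \tag{10}$$
for some $c,C$. Choose an open rectangle $G'\supset I$ with closure in $G$. By the Riesz decomposition, $g_k$ is a nonnegative harmonic function plus the Green potential of a measure $m_k$. Since $g_k(0)\le C$, we have $m_k(G')\le C$.

The harmonic term and the potential of $m_k|_{G\setminus G'}$ are nonnegative and harmonic in $G'$, and bounded at 0. By Harnack's inequality they are bounded on $I$. Hence, for $s\in I$,
$$g_k(s)\le C+\int_{G'}\log\frac{\operatorname{diam}G}{|s-z|}\,dm_k(z).$$
Choose $c$ with $c\,m_k(G')\le\alpha/2$ for all $k$. By Jensen's inequality, $e^{cg_k(s)}$ is at most a constant times the mean of $(\operatorname{diam}G/|s-z|)^{\alpha/2}$ with respect to the normalized measure $m_k|_{G'}$. (If this measure vanishes, $g_k$ is bounded on $I$.) The integral of $|s-z|^{-\alpha/2}$ with respect to $\mu$ is bounded in $z$, and (10) follows.

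By (10) and the Borel–Cantelli lemma, the Borel set
$$\{s\in I:\ g_k(s)>\log^2k\ \text{ for infinitely many }k\}$$
is null for every such $\mu$. By Frostman's lemma $(^{18})$, Ch. 8, a Borel set of positive Hausdorff dimension carries such a measure. So this set has dimension zero. It contains no point with equal rates. Its union over $j$ is the exceptional set.

Outside this set, $v_k(s)\ge-k^{j-1}\log^3k$ for large $k$. Combining this with (9), we get
$$\sum_{i\le M_j}\big|\log|\lambda_i/\rho_j|\big|=O(k^{j-1}\log^3k).$$
Thus all but $O(k^{j-1/2}\log^3k)$ of the $M_j$ largest eigenvalues lie in the ring. This completes the proof of (2).

Relation (3) follows from (2) and part 2) of Theorem 1. The set of rates satisfying (2) is Borel, so the last assertion follows by Fubini's theorem in polar coordinates centered at $(1/2,\dots,1/2)$. ∎

**Proof of Theorem 4.** In both cases the variables $\zeta_i''$ are unnecessary. For the ABM$k$ with equal rates, replace the first factor in (5) by $p_\omega(u/(1-a^k))$, which differs from $p_\omega(u)$ by $O(1/k)$. For the truncated chain, put the origin at $x^0$ and replace that factor by $p_\omega(u)$. The proof of Lemma 2 then goes through with $D=d$.

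For the truncated chain with equal rates, (8) holds with $c_l=(1-a)a^{l-1}$ and an added constant $a^kp_\omega(x^0)$. This constant does not affect the action on $V_j/V_{j-1}$. So the proofs of Theorems 2 and 3 apply, and since $\nu=d$,
$$n_j(k)\sim\dim Y\sim(dk)^j/j!.$$

Write $n=n_j(k)$. By the Jordan decomposition, $T$ has an invariant subspace $W$ of dimension $n$ whose spectrum consists exactly of the eigenvalues of $P_k$ in the ring. Put $\tau=\operatorname{tr}\Pi_W\Pi_Y\le n$. The sum of the squared moduli of the eigenvalues of $T|_W$ is at most its squared Hilbert–Schmidt norm. Hence (4) gives
$$n\rho_j^2\le\tau\rho_j^2+(n-\tau)r_0^2+o(k^j).$$
Since $r_0<\rho_j$, we have $n-\tau=o(k^j)$, and therefore
$$\|\Pi_W-\Pi_Y\|_{HS}^2=n+\dim Y-2\tau=o(k^j).$$
The operator $\Pi_W-\Pi_Y$ has rank $O(k^j)$, so its trace norm is also $o(k^j)$. For each fixed $l\ge1$, the sum of $\lambda^l$ over the ring equals
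$$\operatorname{tr}(\Pi_WT^l)=\operatorname{tr}(\Pi_YT_0^l)+o(k^j)=o(k^j),$$
because $T_0$ is nilpotent on $Y$. The moduli in the ring tend to $\rho_j$, so Weyl's criterion gives the uniform distribution of the arguments. ∎

\* Root functions of $L_j$ with nonzero eigenvalue extend to entire functions. The nonzero eigenvalues therefore do not depend on the choice of coordinates.

\*\* The matrix $Q$ is the composition of the map $g\mapsto\sum p_\omega g_\omega$, from $\mathbb C^\Omega$ to the affine functions on $X$, with evaluation at the points $x_\omega$. Composing in the other order gives substitution of the mean taught behavior, acting on a space of dimension $d+1$. The two compositions have the same nonzero eigenvalues.

## REFERENCES

1. E. S. Usachev, *Asymptotic Properties and Approximation of Stochastic Models of Learning*, Dokl. Akad. Nauk SSSR (1968).
2. R. R. Bush, F. Mosteller, *Stochastic Models for Learning*, New York, 1955.
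3. M. F. Norman, *J. Math. Psychol.*, **5**, 61 (1968).
4. V. Baladi, S. Isola, B. Schmitt, *Ann. Inst. H. Poincaré Phys. Théor.*, **62**, 251 (1995).
5. G. Keller, C. Liverani, *Ann. Scuola Norm. Sup. Pisa* (4), **28**, 141 (1999).
6. M. Blank, G. Keller, C. Liverani, *Nonlinearity*, **15**, 1905 (2002).
7. L. Ermann, D. L. Shepelyansky, *Ulam Method and Fractal Weyl Law for Perron–Frobenius Operators*, arXiv:0912.5083.
8. A. Herwig, M. J. Colbrook, O. Junge, P. Koltai, J. Slipantschuk, *Avoiding Spectral Pollution for Transfer Operators Using Residuals*, arXiv:2507.16915.
9. J. Slipantschuk, O. F. Bandtlow, W. Just, *On the Relation between Lyapunov Exponents and Exponential Decay of Correlations*, arXiv:1209.2640.
10. A. Ayyer, V. Strehl, *Stationary Distribution and Eigenvalues for a de Bruijn Process*, arXiv:1108.5695.
11. A. E. Raftery, *J. Roy. Statist. Soc. B*, **47**, 528 (1985).
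12. F. Faure, M. Tsujii, *Prequantum Transfer Operator for Symplectic Anosov Diffeomorphism*, Astérisque, **375** (2015).
13. T. Christiansen, *Comm. Math. Phys.*, **259**, 711 (2005).
14. O. F. Bandtlow, F. Naud, *Ergodic Theory Dynam. Systems*, **39**, 289 (2019).
15. D. Ruelle, *Invent. Math.*, **34**, 231 (1976).
16. I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Providence, 1969.
17. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge, 1995.
18. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge, 1995.
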